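# THE GRAPH CONDITION IN A VARIATIONAL RELATION PROBLEM AND THE DIMENSIONS 1, 3, 7

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balaj solved a variational relation problem with parameter mapping $P:X\multimap Z$ under the assumption that $x\mapsto\{x\}\times P(x)$ has the KKM property. His proof covers all closed, coercive relations that satisfy the KKM condition for each parameter separately. For this class of relations, and for upper semicontinuous $P$ with nonempty compact values, we determine how many continuous real functions of $x$ can replace the factor $\{x\}$. If $X$ is a convex set of finite dimension $n$ and $Z$ ranges over compact spaces of covering dimension at most $d\ge1$, the least number is $\min\{n,d+1\}$ for $d=1,3,7$, and $\min\{n,d+2\}$ for all other $d$. That many independent affine functions always suffice. For any smaller family of continuous functions we construct a variational inequality without solutions.

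*Mathematics Subject Classification*: 49J53, 54H25, 55Q25.

*Key words and phrases*: Variational relation problem, KKM property, Covering dimension, Hopf invariant.

## 1. Introduction

Let $X$ be a nonempty convex set in a topological vector space, $Z$ a topological space and $R(x,y,z)$ a relation between $x,y\in X$ and $z\in Z$. Throughout, $P:X\multimap Z$ is upper semicontinuous with nonempty compact values. Within the model introduced by Luc [1], Balaj [2] considered the following problem.

(VRP 2) Find $\bar x\in X$ and $\bar z\in P(\bar x)$ such that $R(\bar x,y,\bar z)$ holds for all $y\in X$.

We call $R$ *regular* if it satisfies three conditions:

(R1) for every finite $A\subseteq X$, every $x\in\operatorname{co}A$ and every $z\in P(x)$, there is $y\in A$ such that $R(x,y,z)$ holds;

(R2) for every $y\in X$, the set $\{(x,z):R(x,y,z)\text{ holds}\}$ is closed in $X\times Z$;

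(R3) there are nonempty compact sets $K_0,K_1\subseteq X$, with $K_1$ convex, such that for all $x\in X\setminus K_0$ and $z\in P(x)$, $R(x,y,z)$ fails for some $y\in K_1$.

Theorem 4.3 of [2] provides a solution when the graph mapping
$$H(x)=\{x\}\times P(x)$$
has the KKM property. It is stated under a stronger form of (R1), in which $y$ does not depend on $z$. We call such relations *uniformly KKM*. The proof in [2] uses only (R1), and the difference matters. For instance, the relation
$$\langle T(x,z),y-x\rangle\ge0, \tag{1}$$
which defines a variational inequality, always satisfies (R1) but need not be uniformly KKM. We shall also see that the hypothesis on $H$ can be deleted for uniformly KKM relations, whereas it is necessary for the solvability of all regular ones. We therefore study it for regular relations. Our counterexamples are regular and are not uniformly KKM.

The hypothesis is imposed on $H$ rather than on $P$, and we ask how much of the factor $\{x\}$ is needed. For a continuous $f:X\to\mathbf R^k$ put
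$$H_f(x)=\{f(x)\}\times P(x).$$
For $k=0$ this is $P$ itself. Call $f$ *$d$-sufficient* if, for every compact $Z$ with $\dim Z\le d$ and every $P$ such that $H_f$ has the KKM property, (VRP 2) is solvable for all regular $R$. Set
$$\kappa(d)=\begin{cases}0&\text{if }d=0,\\ d+1&\text{if }d=1,3,7,\\ d+2&\text{otherwise.}\end{cases}$$
Our main results are the following.

(a) On any $X$, every continuous affine $f$ of rank at least $\kappa(d)$ is $d$-sufficient (Theorem 3.2).

(b) If $X$ has finite dimension $n$ and $k<\min\{n,\kappa(d)\}$, then no continuous $f:X\to\mathbf R^k$ is $d$-sufficient, even for relations of the form (1) (Theorem 4.1).

Thus, however large the dimension of $X$, four functions suffice for three-dimensional parameter spaces, while four-dimensional ones need six as soon as $6\le n<\infty$.

The KKM property is due to Chang and Yen [3], and its fixed point description (Lemma 2.1) is essentially due to Park [4]. The use of stable homotopy for families of fixed point problems goes back to Dold [5]. Klein and Williams [6] use it to remove fixed points from families in a stable range of dimensions. Musin [7] attaches homotopy classes of maps into spheres to KKM-type covers. We borrow the colouring device of Ostrand [8] and the homotopy proof of the Borsuk–Ulam theorem (see [9]). Lemma 4.1(a) is a set-valued Borsuk–Ulam statement of the kind studied in [10]. To our knowledge, the number of functions needed in $H_f$ has not been considered before.

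Section 2 collects the tools. The existence results are proved in Section 3, and the examples are constructed in Section 4.

## 2. Preliminaries

All spaces are Hausdorff, $\dim$ denotes covering dimension, and a polytope is the convex hull of a nonempty finite set.

**Definition 2.1.** Let $F,G:X\multimap Y$. The mapping $G$ is *KKM with respect to* $F$ if $F(\operatorname{co}A)\subseteq\bigcup_{y\in A}G(y)$ for all finite $A\subseteq X$. The mapping $F$ has the *KKM property* if, for every such $G$, the sets $\overline{G(y)}$ have the finite intersection property.

Upper semicontinuous mappings with nonempty compact acyclic values have this property (see [3] and Remark 4.2 in [2]).

**Lemma 2.1.** *An upper semicontinuous $F:X\multimap Y$ with nonempty compact values has the KKM property if and only if, for every polytope $\Delta\subseteq X$ and every continuous $h:F(\Delta)\to\Delta$, there is $x\in\Delta$ with $x\in h(F(x))$.*

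*Proof.* Suppose that some $h$ has no such point. By compactness there is $\eta>0$ with $|h(\xi)-x|\ge\eta$ for all $x\in\Delta$ and $\xi\in F(x)$, where $|\cdot|$ is a norm on the span of $\Delta$. Put $G(y)=\{\xi\in F(\Delta):|h(\xi)-y|\ge\eta\}$ for $y\in\Delta$, and $G(y)=Y$ otherwise. Since open balls are convex, $G$ is KKM with respect to $F$. Its values are closed, and those indexed by a finite $\eta/2$-net of $\Delta$ have empty intersection.

Conversely, let $G$ be KKM with respect to $F$ and $\bigcap_{i=0}^m\overline{G(y_i)}=\emptyset$. Put $\Delta=\operatorname{co}\{y_0,\dots,y_m\}$. On the compact set $F(\Delta)$ take a partition of unity $\{\beta_i\}$ with $\beta_i=0$ on $G(y_i)$, and let $h=\sum\beta_iy_i$. If $x=h(\xi)$ and $\xi\in F(x)$, then $\xi\in G(y_i)$ for some $i$ with $\beta_i(\xi)>0$, which is impossible. ■

A map between path-connected spaces is *$r$-connected* if it is bijective on $\pi_i$ for $i<r$ and surjective on $\pi_r$. We write $\Omega$ for the loop space. The following facts are standard; see [11] for (i)–(iii) and [12] for the first assertion of (iv).

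(i) Let $j:Y\to Y'$ be $r$-connected and let $(C,B)$ be a CW pair with $\dim C\le r$. A map $\alpha:B\to Y$ extends over $C$ whenever $j\alpha$ does.

(ii) (Freudenthal) For $k,n\ge2$, the suspension map $E:S^{k-1}\to\Omega^nS^{n+k-1}$ is $(2k-3)$-connected. It factors as $S^{k-1}\to\Omega S^k\to\Omega^nS^{n+k-1}$, and the second factor is $(2k-2)$-connected.

(iii) For $k=2,4,8$, the first factor $S^{k-1}\to\Omega S^k$ has a left homotopy inverse, supplied by the Hopf fibration.

(iv) For $k\ge2$, the Hopf invariant of a smooth map $S^{2k-1}\to S^k$ is the linking number of the preimages of two distinct regular values. By Adams's theorem [13], it can be odd only for $k=2,4,8$.

## 3. Existence of Solutions to Problem (VRP 2)

We first clarify the role of the hypothesis on $H$. The sufficiency part of the next theorem is what the proof of Theorem 4.3 in [2] establishes.

**Theorem 3.1.** *Problem (VRP 2) has a solution for every regular relation if and only if $H$ has the KKM property.*

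*Proof.* For a regular $R$, a solution exists provided that
$$\text{for each finite }\emptyset\ne A\subseteq X\text{, some }(x,z)\in H(\operatorname{co}A)\text{ satisfies }R(x,y,z)\text{ for all }y\in A. \tag{2}$$
Indeed, given $A$, let $K=\operatorname{co}(K_1\cup A)$. The set $H(K)$ is compact, so (2) and (R2) give $(x,z)\in H(K)$ satisfying $R(x,y,z)$ for all $y\in K$. By (R3), $x\in K_0$. Hence the compact sets $\{(x,z)\in H(K_0):R(x,y,z)\text{ holds}\}$, $y\in X$, have the finite intersection property. A common point of them is a solution.

If $H$ has the KKM property, we obtain (2) by taking $G(y)=\{(x,z)\in H(\operatorname{co}A):R(x,y,z)\text{ holds}\}$ for $y\in A$, and $G(y)=X\times Z$ otherwise.

If it does not, choose $G$, KKM with respect to $H$, and a finite $A$ with $\bigcap_{y\in A}\overline{G(y)}=\emptyset$. The relation "$(x,z)\in\overline{G(y)}$" is regular, with $K_0=K_1=\operatorname{co}A$, and has no solution. ■

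**Proposition 3.1.** *If $R$ is regular and uniformly KKM, then (VRP 2) has a solution, with no assumption on $H$.*

*Proof.* We verify (2) for $A=\{y_0,\dots,y_m\}$. For $\mu$ in the standard simplex $\Delta_m$, put $I(\mu)=\{i:\mu_i\ge\frac1{m+2}\}$. Let $x(\mu)$ be the convex combination of the $y_i$ with weights proportional to $\max\{\mu_i-\frac1{m+2},0\}$. Let $\Phi(\mu)$ consist of those $\lambda\in\Delta_m$ with $\operatorname{supp}\lambda\subseteq I(\mu)$ for which some $z\in P(x(\mu))$ satisfies $R(x(\mu),y_i,z)$ for all $i\in\operatorname{supp}\lambda$.

By (R2) and the compactness of $H(\operatorname{co}A)$, the mapping $\Phi$ has closed graph. Since $R$ is uniformly KKM, each $\Phi(\mu)$ contains a vertex of $\Delta_m$ about which it is star-shaped. So $\mu\mapsto\{\mu\}\times\Phi(\mu)$ has acyclic values, and hence the KKM property.

Theorem 3.1 gives $\mu$ and $\lambda\in\Phi(\mu)$ with $\langle\lambda,\nu-\mu\rangle\ge0$ for all $\nu\in\Delta_m$. Then $\lambda_i\ge\langle\lambda,\mu\rangle\ge\frac1{m+2}$ for all $i$. Thus $\lambda$ has full support, which proves (2). ■

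The next lemma says that a $d$-parameter family of fixed point problems can be imitated by maps that read only $\kappa(d)$ coordinates.

**Lemma 3.1.** *Let $\Delta\subseteq\mathbf R^n$ be a polytope with nonempty interior, $Z$ a compact space with $\dim Z\le d$, and $p:\mathbf R^n\to\mathbf R^k$ the projection onto the first $k$ coordinates, where $\kappa(d)\le k\le n$. For every continuous $g:\Delta\times Z\to\Delta$ and every $\varepsilon>0$, there is a continuous $h:p(\Delta)\times Z\to\Delta$ such that*
$$x=h(px,z)\ \Longrightarrow\ |x-g(x,z)|<\varepsilon.$$

*Proof.* We may use the maximum norm and assume $0\in\operatorname{int}\Delta$. Write $W=p(\Delta)$ and $x=(px,x'')$. As $\varepsilon$ is arbitrary, we are free to replace $g$ by uniformly close maps.

*Step 1. Reduction to finite fixed point sets.* Choose a finite open cover $\{O_i\}$ of $Z$, with no point in more than $d+1$ members, and points $z_i\in O_i$, such that $g(\cdot,z)$ is uniformly close to $g(\cdot,z_i)$ for $z\in O_i$. With a subordinate partition of unity, $g$ is close to $\sum\beta_i(z)g(x,z_i)$. This map depends on $z$ only through its image in the nerve of the cover. So we may assume that $Z$ is a finite simplicial complex of dimension at most $d$.

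If $d=0$, let $h(\cdot,z)$ be constant, equal to a fixed point of $g(\cdot,z)$. From now on $d\ge1$, so $k\ge d+1\ge2$.

We may assume that $g$ is affine on each simplex of a triangulation of $\Delta\times Z$. Let $0<\theta<1$. Suppose that $\theta g(\cdot,z)$ has distinct fixed points $x,\tilde x$ with $(x,z)$ and $(\tilde x,z)$ in the same simplex. Then the linear part of $g$ on that simplex sends $(x-\tilde x,0)$ to $\theta^{-1}(x-\tilde x)$. This eigenvalue condition holds for only finitely many $\theta$. Replacing $g$ by $\theta g$ for another $\theta$ near $1$, we arrange that $g$ takes values in $\operatorname{int}\Delta$ and that the compact set
$$\Sigma=\{(x,z):g(x,z)=x\}$$
has finite fibres $\Sigma_z$. They are nonempty by Brouwer's theorem.

Let $U=\{(x,z)\in\operatorname{int}\Delta\times Z:|x-g(x,z)|<\varepsilon\}$. Fix $\delta>0$ such that $(\tilde x,z)\in U$ whenever $(x,z)\in\Sigma$ and $|\tilde x-x|\le2\delta$.

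*Step 2. Separating the fixed points by $k$ functions.* For each $z_0$, choose disjoint open cubes of radius less than $\delta$ about the points of $\Sigma_{z_0}$. They cover $\Sigma_z$ for all $z$ in a neighbourhood of $z_0$. Subdivide $Z$ barycentrically, at least once, until every closed vertex star lies in such a neighbourhood. The vertices can then be coloured by $1,\dots,d+1$ so that adjacent vertices have different colours.

For a vertex $\alpha$, let $Z_\alpha$ be the set where its barycentric coordinate is at least $1/(d+1)$. These closed sets cover $Z$, and those of the same colour are disjoint. Hence the part of $\Sigma$ lying over the sets of colour $j$ is a finite disjoint union of compact pieces, each of which projects into an open cube of radius $\delta$ in $\mathbf R^n$.

Define $\gamma_j$ to be constant on each of these pieces, with different constants on different pieces and $|\gamma_j(x,z)-x_j|\le\delta$. By Tietze's theorem, extend $\gamma_j$ to $\Sigma$ with the same bound. For $d+1<j\le k$ put $\gamma_j=x_j$. The map $\gamma=(\gamma_1,\dots,\gamma_k)$ satisfies $|\gamma(x,z)-px|\le\delta$ and
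$$x,\tilde x\in\Sigma_z,\quad\gamma(x,z)=\gamma(\tilde x,z)\ \Longrightarrow\ |x-\tilde x|<2\delta. \tag{3}$$
On $\Sigma$ we have $(\gamma(x,z),x'')\in\operatorname{int}\Delta$, so $\gamma(\Sigma)\subseteq\operatorname{int}W$. Extend $\gamma$ to a continuous map $\Delta\times Z\to\operatorname{co}\gamma(\Sigma)\subseteq\operatorname{int}W$, and put
$$\Sigma'=\{(\gamma(x,z),z):(x,z)\in\Sigma\}.$$

For $(w,z)\in\operatorname{int}W\times Z$, consider the set of all $t\in\mathbf R^{n-k}$ such that $(w,t)\in\operatorname{int}\Delta$ and $|t-x''|<2\delta$ for every $x\in\Sigma_z$ with $\gamma(x,z)=w$. This set is convex. It is nonempty by (3) and the equality $p(\operatorname{int}\Delta)=\operatorname{int}W$. The resulting set-valued mapping has open fibres, because $\Sigma$ is compact, so a partition of unity gives a continuous selection. We obtain a continuous $s:\operatorname{int}W\times Z\to\Delta$ with $ps(w,z)=w$ such that the open set
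$$U'=\{(w,z)\in\operatorname{int}W\times Z:(s(w,z),z)\in U\}$$
contains $\Sigma'$.

Take a simplicial subdivision of the product cell complex $W\times Z$ so fine that every simplex meeting $\Sigma'$ lies in $U'$. Let $C$ be the union of the simplices missing $\Sigma'$, and let $B=\partial W\times Z$. Then
$$B\subseteq(W\times Z)\setminus U'\subseteq C.$$
In the next two steps we extend the projection $\pi:B\to\partial W\cong S^{k-1}$ over $C$.

*Step 3. Extension after suspension.* The map
$$(w,z,x)\mapsto\big(w-\theta\gamma(x,z),\ x-\theta g(x,z)\big)$$
has no zero on $C\times\Delta$ for $\theta=1$. It has no zero on $(B\times\Delta)\cup(C\times\partial\Delta)$ for any $\theta\in[0,1]$. By homotopy extension, there is a map $C\times\Delta\to\mathbf R^{k+n}\setminus\{0\}$ equal to $(w,x)$ on the latter set.

Compose it with the radial retraction onto $\partial(W\times\Delta)$. Then apply the map
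$$\partial(W\times\Delta)\to\partial W\wedge(\Delta/\partial\Delta)\cong S^{n+k-1}$$
that is the quotient map on $\partial W\times\Delta$ and sends $W\times\partial\Delta$ to the base point. The result is constant on $C\times\partial\Delta$. Its adjoint $C\to\Omega^nS^{n+k-1}$ extends $E\pi$.

*Step 4. Desuspension.* We claim that $C$ retracts onto a subcomplex $C_0\supseteq B$ of dimension at most $k+d-1$.

Each $(k+d)$-simplex lies in a polytope $W\times\tau$, where $\tau$ is a $d$-simplex of $Z$. Since $\Sigma'$ projects onto $Z$, at least one $(k+d)$-simplex of $W\times\tau$ is not in $C$. If others are in $C$, one of them shares a facet with a missing one. The relative interior of that facet is interior to $W\times\tau$, so the facet is a free face of $C$ and does not lie in $B$. Collapse the simplex through it. Repeating this operation removes all $(k+d)$-simplices and proves the claim.

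If $k\ge d+2$, then $\dim C_0\le2k-3$, and $\pi$ extends over $C_0$ by facts (i) and (ii). Otherwise $k=d+1\in\{2,4,8\}$ and $\dim C_0\le2k-2$. Then (i) and (ii) extend the composite $B\to S^{k-1}\to\Omega S^k$ over $C_0$. By (iii) and homotopy extension, $\pi$ again extends over $C_0$. In both cases we obtain an extension $\tilde\pi:C\to\partial W$.

*Step 5. Definition of $h$.* Let $a:\partial W\to\partial W$ send $w$ to the other boundary point on the line $\mathbf Rw$. On $C$ we have $a\tilde\pi(w,z)\ne w$, since equality would give $w\in\partial W$ and $a(w)=w$. Extend $a\tilde\pi$ to a map $W\times Z\to W$ and multiply it by a constant slightly smaller than $1$. This gives $g':W\times Z\to\operatorname{int}W$ with $g'(w,z)\ne w$ on $C$. Put
$$h(w,z)=s(g'(w,z),z).$$
If $x=h(px,z)$, then $w=px$ satisfies $w=g'(w,z)$. Hence $(w,z)\in U'$ and $x=s(w,z)$, so $(x,z)\in U$. ■

**Theorem 3.2.** *Let $f:X\to\mathbf R^k$ be continuous and affine. Assume that:*

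(i) *every compact subset of $Z$ has dimension at most $d$;*

(ii) *$f(X)$ has nonempty interior and $k\ge\kappa(d)$;*

(iii) *$H_f$ has the KKM property.*

*Then $H$ has the KKM property, and (VRP 2) has a solution for every regular relation.*

*Proof.* Suppose that $H$ lacks the KKM property. By Lemma 2.1 there are a polytope $\Delta_0\subseteq X$ and a continuous $g:H(\Delta_0)\to\Delta_0$ with $g(x,z)\ne x$ everywhere. Choose a polytope $\Delta$ with $\Delta_0\subseteq\Delta\subseteq X$ such that $f(\Delta)$ has nonempty interior. Extend $g$ to a continuous map $\Delta\times P(\Delta)\to\Delta_0$.

We still have $g(x,z)\ne x$ on the compact set $H(\Delta)$, so $|x-g(x,z)|\ge\varepsilon$ there for some $\varepsilon>0$. In suitable coordinates on the affine hull of $\Delta$, the map $f$ is a coordinate projection. Lemma 3.1 gives a continuous $h:f(\Delta)\times P(\Delta)\to\Delta$ with $h(f(x),z)\ne x$ on $H(\Delta)$. By Lemma 2.1 this contradicts (iii). The last assertion follows from Theorem 3.1. ■

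## 4. Nonexistence of Solutions to Problem (VRP 2)

In this section norms are Euclidean, and
$$\chi(t)=\max\{-1,\min\{t,1\}\},\qquad q(t)=t-2\chi(t).$$
The function $q$ is odd, $q(1)=-1$, and $q\le1$ on $(-\infty,1]$. Consequently
$$|q(t)-c|<1\quad\text{implies}\quad t\ne1\text{ if }c\ge0,\quad\text{and}\quad t>1\text{ if }c=2. \tag{4}$$
The simplest case of our construction shows that the KKM property of $P$ alone is not enough.

**Example 1.** Let $X=[-4,4]$, $Z=[-2,2]$ and $P(x)=\{z:|q(x)-z|\ge1\}$. If $P$ lacked the KKM property, Lemma 2.1 and Tietze's theorem would give a continuous $h:Z\to X$ with $|q(h(z))-z|<1$ for all $z$. Then $h(0)>1$ by (4), and $h(0)<-1$ by symmetry. So $P$ has the KKM property. The relation $(q(x)-z)(y-x)\ge0$ is regular, but for every $z\in P(x)$ it fails at $y=2\chi(x)+z$.

In general we shall let the two outer zeros of $q$ rotate over a projective space. The next lemma is the resulting obstruction. We write $\deg(v,O)$ for the Brouwer degree at $0$ of a map $v$ whose zero set in the open set $O$ is compact. In $\mathbf R^0$ this is the number of points of $O$.

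**Lemma 4.1.** *Let $k,m\ge0$, and let $F:\mathbf R^k\times S^m\to\mathbf R^k$ and $t:\mathbf R^k\times S^m\to\mathbf R$ be continuous, with $F$ bounded and*
$$F(w,-u)=F(w,u),\qquad t(w,-u)=-t(w,u).$$
*Put $v(w,u)=w-F(w,u)$. Assume that $|t|\ne1$ on $v^{-1}(0)$ and that*
$$\deg\big(v(\cdot,u),\{t(\cdot,u)>1\}\big)=1\quad\text{for all }u\in S^m. \tag{5}$$

(a) *Then $m\ne k$.*

(b) *Suppose that $m=k-1\ge1$. Suppose also that, for some unit vector $e$ and some $\beta\in\mathbf R$, the zeros of $v$ satisfy $\langle w,e\rangle>\beta$ when $|t|>1$, and $\langle w,e\rangle<\beta$ when $|t|<1$. Then $k\in\{2,4,8\}$.*

*Proof.* The hypotheses survive small uniform perturbations of $F$ that are even in $u$. So we may assume that $F$ is smooth and, after adding a small constant, that $0$ is a regular value of $v$. Fix $\rho>\sup|F|$ and put
$$D=\{(w,u):|w|<\rho,\ t>1\},\qquad D'=\{(w,u):|w|<\rho,\ t<-1\}.$$
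These open sets have disjoint compact closures, and $v\ne0$ on their boundaries. The $(2k+m)$-manifold
$$M=\{(w,w',u):(w,u)\in D,\ (w',u)\in D'\}$$
carries the free involution $\iota(w,w',u)=(w',w,-u)$.

For a continuous $\varphi:M\to\mathbf R^m$ with $\varphi\iota=-\varphi$, put
$$\Psi_\varphi(w,w',u)=\big(v(w,u),\ v(w',u),\ \varphi(w,w',u)\big).$$
This map intertwines $\iota$ with the linear involution $(a,b,c)\mapsto(b,a,-c)$. It therefore defines a section of a vector bundle of rank $2k+m$ over $M/\iota$. The zeros of all these sections lie in one compact set. By linear homotopy, the number of zeros modulo $2$, counted after a small transverse perturbation, does not depend on $\varphi$.

For $\varphi=(u_1,\dots,u_m)$, all zeros lie over the two poles of $S^m$. The count is then the degree modulo $2$ of $\Psi_\varphi$ on $M\cap\{u_{m+1}>0\}$. This is the product of the degrees of $v(\cdot,u)$ on $\{t>1\}$ and on $\{t<-1\}$ at the north pole. Both equal $1$, by (5) at the two poles. Hence *the count is odd for every $\varphi$*.

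(a) If $m=k$, then $\varphi=w'-w$ has no zero on $M$, a contradiction.

(b) Let $\varphi$ be the orthogonal projection of $w'-w$ onto $e^\perp\cong\mathbf R^m$. Each orbit of zeros of $\Psi_\varphi$ has exactly one point in
$$M_+=M\cap\{\langle w'-w,e\rangle>0\},$$
and $\Psi_\varphi$ does not vanish on the boundary of $M_+$. Thus $\Psi_\varphi$ has odd degree on $M_+$ at $0$, and also at $(0,y,0)$ for all small $y\in\mathbf R^k$.

The set $L=v^{-1}(0)\cap D$ is a closed $(k-1)$-manifold. Define
$$\psi:L\times[0,\infty)\to\mathbf R^k,\qquad\psi(w,u,s)=v(w+se,u).$$
This map is proper and sends the boundary to $0$. It omits a half-space, because $\langle\psi,e\rangle\ge-2\rho$. Since $\mathbf R^k\setminus\{0\}$ is connected, $\psi^{-1}(y)$ has an even number of points for every regular value $y\ne0$.

Choose a small $y\ne0$ that is regular for both $\psi$ and $v$. Then
$$v^{-1}(y)\subseteq D\cup D'\cup\{\langle w,e\rangle<\beta\}.$$
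The rays $(w+se,u)$ issuing from $L$ do not meet the third set. So $\psi^{-1}(y)$ splits into sets $N$ and $N'$, according as $(w+se,u)$ lies in $D$ or in $D'$. Through $w'=w+se$, the points of $N'$ correspond to the solutions of $\Psi_\varphi=(0,y,0)$ in $M_+$. These solutions are nondegenerate, as $0$ is regular for $v$ and $y$ is regular for $\psi$. Therefore $|N'|$ is odd, and so $|N|$ is odd.

Identify $\mathbf R^k\times S^{k-1}$ with an open subset of $S^{2k-1}$ by $(w,u)\mapsto(w,u)/|(w,u)|$. The rays issuing from $L$ converge uniformly to the point $(e,0)$, so they form a cone with boundary $L$. This cone meets $L_y=v^{-1}(y)\cap D$ transversally, with $|N|$ intersections. Hence the linking number of $L$ and $L_y$ is odd.

Let $\eta=\min_{\partial D}|v|>0$; we may assume $|y|<\eta/2$. Take a smooth $\zeta:\mathbf R^k\to S^k$ that maps the open ball of radius $\eta/2$ about $0$ diffeomorphically onto the complement of a point $*$, and everything else to $*$. The map equal to $\zeta v$ on $D$ and to $*$ elsewhere is a smooth map $S^{2k-1}\to S^k$. It has $L$ and $L_y$ as preimages of distinct regular values. Its Hopf invariant is odd, and fact (iv) gives $k\in\{2,4,8\}$. ■

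**Theorem 4.1.** *Let $X\subseteq\mathbf R^n$ be convex with nonempty interior, let $0\le k<\min\{n,\kappa(d)\}$, and let $f:X\to\mathbf R^k$ be continuous. There exist a compact connected polyhedron $Z$ with $\dim Z\le d$, an upper semicontinuous $P:X\multimap Z$ with nonempty compact values, and a continuous $T:X\times Z\to\mathbf R^n$ such that:*

(i) *$H_f$ has the KKM property;*

(ii) *the relation (1) is regular;*

(iii) *problem (VRP 2) has no solution for this relation.*

*If $k\le d$, the same $Z$, $P$ and $T$ serve for all continuous $f:X\to\mathbf R^k$.*

*Proof.* The assumptions force $d\ge1$. Affine changes of coordinates preserve the form (1). We use them to arrange that $X$ contains the closed ball $K$ of radius $6$ about $0$. There are two cases.

*Case I: $k\le d$.* Put $m=k$, $a=0\in\mathbf R^n$ and $\varepsilon=1/2$.

*Case II: $k=d+1$ and $d\notin\{1,3,7\}$.* A constant $f$ is covered by Case I with $k=0$, so assume that $f$ is not constant. Put $m=k-1$, and let $a$ be the last standard basis vector of $\mathbf R^n$.

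In both cases we regard $S^m$ as the unit sphere in the first $m+1$ coordinates. Since $k<n$, this is possible and $a$ is orthogonal to $S^m$.

In Case II we choose the coordinates more carefully. Take as origin an interior point of $X$ at which $f$ is not locally constant. Choose $b$ with $f(b)\ne f(0)$, so close to $0$ that $X$ contains the closed ball of radius $3|b|$. After a similarity, $b=2a$ and $K\subseteq X$. Choose a unit vector $e$ and a number $\beta$ with $\langle f(0),e\rangle<\beta<\langle f(2a),e\rangle$. Now multiply the first $n-1$ coordinates by a large constant. We still have $K\subseteq X$, and by continuity there is $\varepsilon\in(0,1)$ such that
$$\begin{aligned}\langle f(x),e\rangle&>\beta&&\text{if }|x-2u-2a|<\varepsilon\text{ for some }u\in S^m,\\ \langle f(x),e\rangle&<\beta&&\text{if }|x|<4\varepsilon.\end{aligned} \tag{6}$$

*The construction.* Fix $u_0\in S^m$. Let $Z$ be the union of the projective space $\mathbf{RP}^m$ and the interval $[-2,2]$, with $[u_0]$ identified with $0$. Its dimension is $\max\{m,1\}\le d$. Represent a point $[u]$ of the projective space by the pair $(u,0)$, and a point $c$ of the interval by $(u_0,c)$. For $z$ represented by $(u,c)$, set
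$$g(x,z)=\tau u+|\tau|a,\qquad\text{where }\tau=2\chi(\langle x,u\rangle)+c.$$
When $c=0$, replacing $u$ by $-u$ does not change $g$. So $g$ is well defined and continuous. Its values lie in $K$, since $|\tau|\le4$. Define
$$T(x,z)=x-g(x,z),\qquad P(x)=\{z\in Z:|T(x,z)|\ge\varepsilon\}.$$
Observe that
$$\langle T(x,z),u\rangle=q(\langle x,u\rangle)-c. \tag{7}$$
Hence $P(x)$ contains at least one endpoint of the interval. The graph of $P$ is closed and $Z$ is compact, so $P$ is upper semicontinuous with compact values.

*Proof of (ii) and (iii).* The left side of (1) is continuous, is affine in $y$ and vanishes at $y=x$. This gives (R1) and (R2). For $z\in P(x)$ and $y=g(x,z)\in K$ it equals $-|T(x,z)|^2<0$. So (R3) holds with $K_0=K_1=K$, and there is no solution.

*Proof of (i).* Suppose that (i) fails. By Lemma 2.1 and Tietze's theorem, there are a polytope $\Delta\subseteq X$ and a continuous $h:\mathbf R^k\times Z\to\Delta$ such that $h(f(x),z)\ne x$ whenever $x\in\Delta$ and $z\in P(x)$. The map $F=f\circ h$ is bounded. If $F(w,z)=w$, then $x=h(w,z)$ satisfies $x=h(f(x),z)$, so $z\notin P(x)$. Thus
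$$F(w,z)=w,\quad x=h(w,z)\ \Longrightarrow\ f(x)=w\ \text{ and }\ |x-g(x,z)|<\varepsilon. \tag{8}$$
By (7), the function $t=\langle h(w,z),u\rangle$ satisfies $|q(t)-c|<\varepsilon$ at every such fixed point.

Let $z=c$ run through $[0,2]$, with $u=u_0$. By (4), no fixed point has $t=1$, and for $c=2$ all fixed points have $t>1$. Since $F$ is bounded, the total degree of $w-F(w,c)$ is $1$. By homotopy invariance, its degree on $\{t>1\}$ at $c=0$ is also $1$. The same argument on $[-2,0]$ gives degree $1$ on $\{t<-1\}$.

Now regard $F(w,[u])$ and $t(w,u)=\langle h(w,[u]),u\rangle$ as functions on $\mathbf R^k\times S^m$. They have the symmetries required in Lemma 4.1, and $|t|\ne1$ at the fixed points. We have just proved (5) for $u=\pm u_0$. The degree in (5) is locally constant in $u$, so (5) holds on all of $S^m$.

In Case I this contradicts Lemma 4.1(a). The construction did not involve $f$ in this case, which proves the last assertion of the theorem.

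In Case II consider a fixed point $w$ of $F(\cdot,[u])$, and put $x=h(w,[u])$. If $|t|>1$, then $g(x,[u])=\pm2u+2a$, so (6) and (8) give $\langle w,e\rangle>\beta$. If $|t|<1$, then $|t|=|q(t)|<\varepsilon$ and $|g(x,[u])|=2\sqrt2\,|t|<3\varepsilon$. Hence $|x|<4\varepsilon$ and $\langle w,e\rangle<\beta$. Lemma 4.1(b) now gives $d=k-1\in\{1,3,7\}$, a contradiction. ■

**Corollary 4.1.** *Let $X$ be a convex set of finite dimension $n$. The least $k$ for which there is a $d$-sufficient continuous map $X\to\mathbf R^k$ is $\min\{n,\kappa(d)\}$. An affine map on $X$ is $d$-sufficient if and only if its rank is at least this number.*

*Proof.* Identify the affine hull of $X$ with $\mathbf R^n$, and regard an affine map as a map into the affine hull of its image. A map of rank $n$ is $d$-sufficient by Theorem 3.1, and one of rank at least $\kappa(d)$ by Theorem 3.2. Theorem 4.1 gives the converse assertions. ■

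**Remark 4.1.** Take $n\ge2$ and $k=d=n-1$ in Theorem 4.1. We obtain a single unsolvable variational inequality for which $H_f$ has the KKM property for *every* continuous $f:X\to\mathbf R^{n-1}$. So for regular relations and arbitrary parameter spaces, the factor $\{x\}$ in Balaj's hypothesis cannot be replaced by fewer than $n$ functions, even if all choices of them are imposed at once. In the borderline case $k=d+1$ our example depends on $f$, and we do not claim that one example serves for all $f$.
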